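# Minimax solutions of Hamilton–Jacobi equations in density space via a Hopf formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Hopf formula for Hamilton–Jacobi equations in density space that needs neither a convex Hamiltonian nor a short time interval. It represents the minimax solution in the sense of Chaperon, Sikorav and Viterbo, which in general differs from the viscosity solution. For Lipschitz Hamiltonians on the torus and Wasserstein-Lipschitz data, the minimax solutions of the $N$-particle equations converge at an algebraic rate, and their limit is expressed through one-particle solutions. If the initial cost is convex and the interaction potential is concave, the limit is the supremum of the Hopf functional of Chow, Li, Osher and Yin. For $C^1$ data it is the action of a mean field equilibrium. Restarting the formula over short time steps recovers the viscosity solution. The main tool is a Shapley–Folkman theorem for homological minimax values.

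## 1 Introduction

Large populations of interacting agents lead to control problems and games whose state is a probability density. Mean field games [12] and optimal transport are the standard instances. The associated Hamilton–Jacobi equation in density space (HJD) is
$$
\partial_sU+\int_XH(x,\nabla_x\delta_\rho U)\,d\rho(x)+F(\rho)=0,\qquad U(0,\rho)=G(\rho).\tag{1.1}
$$
Here $X$ is a torus, $\rho\in\mathcal P(X)$, $F$ is an interaction potential and $G$ is an initial cost. If $H$ is convex in the momentum, $U$ is the value of a control problem. Non-convex Hamiltonians appear when two sides steer the population with opposite aims.

Since $\mathcal P(X)$ is infinite dimensional, one wants to evaluate $U$ by solving equations on $X$ only. Chow, Li, Osher and Yin [6] proposed a Hopf formula for this purpose. They derived it by convex duality and then applied it to $H=\frac12(p_1^2-p_2^2)$, where there is no control problem to dualize. Their computations looked meaningful, and they asked when the formula is valid.

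For non-convex $H$ there are two notions of weak solution. The viscosity solution is the value of a game, but it need not be the action of any characteristic. The minimax, or variational, solution [4, 17, 19, 13] selects the action of a characteristic by a topological rule. The formula of [6] is built from characteristics, so the second notion is its natural counterpart. To our knowledge, minimax solutions have not been constructed in density space. The difficulty is that they are defined by a homology class whose degree grows with the number of particles.

In this paper we construct them, for Lipschitz $H,F,G$, as limits of $N$-particle minimax solutions. If $G$ is convex and $F$ is concave, we prove for every such $H$ and every $t$ that
$$
U(t,\rho)=\sup_{\varphi,\alpha}\Big\{\int_X\Phi^{\varphi,\alpha}(t,x)\,d\rho(x)-\int_0^tF_*(\alpha_s)\,ds-G^*(\varphi)\Big\}.\tag{1.2}
$$
Here $F_*$ and $G^*$ are Legendre transforms, and $\Phi^{\varphi,\alpha}$ is the minimax solution of $\partial_s\Phi+H(x,\nabla\Phi)+\alpha=0$, $\Phi(0)=\varphi$. Without convexity of $G$ and $-F$ the limit still exists, and a minimax replaces the supremum. The proof rests on the following fact. If $N$ action functionals are coupled through $m$ averages, their joint minimax can be computed one particle at a time, with a total error proportional to $m$ and independent of $N$.

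In the literature, Hopf's formula for state-independent Hamiltonians and convex data in $\mathbb R^d$ is known to give both the viscosity solution [2] and the minimax solution [3]. Bernard [3] also represents minimax solutions with semiconcave data as envelopes of classical solutions, for short times. A state-dependent Hopf formula was conjectured in [5], where minimax solutions are discussed and regarded as hard to compute. In density space, duality for convex $H$ goes back to [12]. Issa [11] proved a related formula for convex spin glasses and conjectured a non-convex version for viscosity solutions, which we do not address. Particle limits of viscosity solutions are studied in [10, 9] by means of comparison principles.

For minimization problems, our coupling estimate is the duality gap bound of Aubin and Ekeland [1], which comes from the Shapley–Folkman lemma [15]. Its closest topological relative is Viterbo's inverse reduction inequality [18], where the loss is the dimension of a base times a spectral norm of the fibres. Usher's estimate of boundary depth for tensor products [16] suggests that such a loss need not grow with $N$. We obtain our bound directly from the Alexander–Whitney diagonal.

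Section 2 states the results and Section 3 proves them. Section 4 treats the restarted formula and the viscosity solution. Section 5 contains examples.

## 2 Hopf formula in mean field games

### 2.1 Potential mean field games and minimax solutions

Let $X=\mathbb R^d/\mathbb Z^d$. To allow several populations, $X$ may also be a finite disjoint union of such tori, with points of different copies at distance $\sqrt d$. We write $\langle\varphi,\rho\rangle=\int\varphi\,d\rho$ and $\rho_{\mathbf x}=\frac1N\sum_i\delta_{x_i}$ for $\mathbf x\in X^N$. Convexity on $\mathcal P(X)$ refers to linear interpolation. We use the following assumptions, with positive constants.

- **(A1)** $|H(x,p)-H(x',p')|\le L_H\operatorname{dist}(x,x')+V|p-p'|$.
- **(A2)** $F$ and $G$ are Lipschitz for the Wasserstein distance $W_1$, with constants $L_F$ and $L_G$.
- **(A3)** $H$ is $C^1$. The first variations $\delta F(\rho)(x)$, $\delta G(\rho)(x)$ and their $x$-gradients exist and are continuous in $(\rho,x)$.

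The characteristic system of (1.1) is
$$
\begin{cases}\partial_s\rho_s+\nabla\cdot(\rho_sD_pH(x,\nabla\Phi))=0,&\rho_t=\rho,\\ \partial_s\Phi+H(x,\nabla\Phi)+\delta F(\rho_s)=0,&\Phi(0)=\delta G(\rho_0).\end{cases}\tag{2.1}
$$
The $N$-particle version of (1.1) is
$$
\partial_su+\sum_{i=1}^NH(x_i,D_{x_i}u)+NF(\rho_{\mathbf x})=0,\qquad u(0,\mathbf x)=NG(\rho_{\mathbf x}).\tag{2.2}
$$
We denote its minimax solution, defined in Section 3.2, by $NU^N$.

A pair $(\varphi,\alpha)$ is *admissible* if $\varphi$ is Lipschitz on $X$ and $\alpha_s(x)$ is bounded, Borel, and Lipschitz in $x$ uniformly in $s$. For such a pair, $\Phi^{\varphi,\alpha}$ is the minimax solution with Hamiltonian $H+\alpha$ and initial datum $\varphi$.

Under (A3), an *equilibrium ending at $(t,\rho)$* is a probability measure $P$ on continuous curves $(y,p):[0,t]\to X\times\mathbb R^d$ with the following properties. Let $\rho_s$ be the law of $y(s)$, and put $\varphi=\delta G(\rho_0)$, $\alpha_s=\delta F(\rho_s)$. Then $\rho_t=\rho$, and $P$-almost every curve satisfies
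$$
\dot y=D_pH(y,p),\qquad\dot p=-D_xH(y,p)-\nabla\alpha_s(y),\qquad p(0)=\nabla\varphi(y(0)),\tag{2.3}
$$
$$
\varphi(y(0))+\int_0^t\big(p\cdot\dot y-H(y,p)-\alpha_s(y)\big)\,ds=\Phi^{\varphi,\alpha}(t,y(t)).\tag{2.4}
$$
This is a Lagrangian form of (2.1). For convex $H$, (2.4) says that every agent acts optimally, so $P$ is a Nash equilibrium. The *action* of $P$ is
$$
\mathcal A(P)=G(\rho_0)-\int_0^tF(\rho_s)\,ds+\int\!\!\int_0^t\big(p\cdot\dot y-H(y,p)\big)\,ds\,dP.
$$

### 2.2 Hopf formula in density space

Define
$$
G^*(\varphi)=\sup_{\rho}\{\langle\varphi,\rho\rangle-G(\rho)\},\qquad F_*(\alpha)=\sup_\rho\{F(\rho)-\langle\alpha,\rho\rangle\}.
$$

**Theorem 2.1 (Hopf formula).** *Assume (A1) and (A2), and fix $T>0$.*

*(a) There is a Lipschitz function $U$ on $[0,T]\times\mathcal P(X)$ such that*
$$
|U^N(t,\mathbf x)-U(t,\rho_{\mathbf x})|\le CN^{-1/(d+2)},
$$
*where $C$ depends only on $X,T,L_H,V,L_F,L_G$. It is the uniform limit of the finite-dimensional Hopf formulas (3.6). It is nondecreasing in $G$ and nonincreasing in $F$ and $H$. A change of data moves it by at most $\|G-G'\|_\infty+t\|F-F'\|_\infty+t\|H-H'\|_\infty$.*

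*(b) If $G$ is convex and $F$ is concave, then (1.2) holds, with the supremum over admissible pairs. One may require $\operatorname{Lip}\varphi\le\sqrt dL_G$ and $\operatorname{Lip}\alpha_s\le\sqrt dL_F$, and one may take $\alpha=0$ if $F=0$.*

*(c) Let $F=0$ and $G(\rho)=g(\langle\psi,\rho\rangle)$, where $\psi:X\to\mathbb R^m$ and $g:\mathbb R^m\to\mathbb R$ are Lipschitz. Then, with no convexity assumption,*
$$
U(t,\rho)=\operatorname*{minimax}_{(\mu,\theta)\in\mathbb R^{2m}}\big\{g(\mu)-\theta\cdot\mu+\langle\Phi^{\theta\cdot\psi,0}(t),\rho\rangle\big\},\tag{2.5}
$$
*where minimax is the value $c$ of Section 3.1. Moreover,*
$$
|U^N(t,\mathbf x)-U(t,\rho_{\mathbf x})|\le5Vt\,(\operatorname{Lip}g\operatorname{Lip}\psi+tL_H)\,\frac mN.
$$

We call $U$ the *minimax solution of HJD*. Like its finite-dimensional model, it selects characteristics.

**Theorem 2.2 (Selection of equilibria).** *Assume (A1)–(A3). For every $(t,\rho)$ there is an equilibrium $P$ ending at $(t,\rho)$ with $\mathcal A(P)=U(t,\rho)$. If $G$ is convex and $F$ is concave, then $U(t,\rho)$ is the largest action of any equilibrium ending at $(t,\rho)$, and the pair $(\varphi,\alpha)$ of $P$ attains the supremum in (1.2).*

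**Remark 2.3.** For concave $F$ and $\alpha_s=\delta F(\rho_s)$, we have $F_*(\alpha_s)=F(\rho_s)-\langle\delta F(\rho_s),\rho_s\rangle$. So the functional in (1.2) is that of [6]. There a solution of the two equations in (2.1) is labelled by its terminal adjoint state. This is equivalent to our labelling while $\Phi$ is classical. After characteristics cross, we use the initial state.

**Remark 2.4.** Hamiltonians that are only locally Lipschitz in $p$, with $D_xH$ bounded, are treated by cutting them off at large $|p|$. By Lemma 3.2(b) the result does not depend on the cutoff. This covers all three test Hamiltonians of [6].

**Remark 2.5.** For non-convex $H$, the function $U$ is in general not the viscosity solution. Indeed, if $F=0$ and $G=\langle\varphi,\cdot\rangle$, then $U=\langle\Phi^{\varphi,0}(t),\rho\rangle$, and the two notions already differ for one particle [19, 13].

## 3 Discretization and rigorous treatment

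### 3.1 Minimax values

We recall the standard construction [17, 19, 13] in the form we need. Chains are singular chains with coefficients in $\mathbb Z_2$, and $|\gamma|$ is the support of a chain $\gamma$.

For a finite-dimensional vector space $E$, let $\mathcal Q(E)$ be the set of functions $S=Q+\ell$, where $Q$ is a nondegenerate quadratic form and $\ell$ is Lipschitz. Choose linear coordinates $z=(a,b)$ in which $Q=|a|^2-|b|^2$, with $b\in\mathbb R^q$. We say that $S$ has *slope at most $L$* if $\ell$ is $L$-Lipschitz in these coordinates. A level $\lambda$ is *low* if $\lambda<S(0)-L^2$.

Along the flow $(a,b)\mapsto(e^{-s}a,e^sb)$ we have, for almost every $s$,
$$
\tfrac d{ds}S\le-2|z|^2+L|z|\le L^2-|S-S(0)|.
$$
Hence a low set $\{S<\lambda\}$ is forward invariant. It misses $\{b=0\}$, and the flow carries every compact subset of $\{b\ne0\}$ into it. Therefore
$$
H_*(E,\{S<\lambda\})\cong H_*(E,\{b\ne0\}),
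$$
which is $\mathbb Z_2$ in degree $q$ and zero otherwise. A $q$-chain *links* if its boundary lies in a low set and it represents the nonzero class. Put
$$
c(S)=\inf\big\{\max_{|\gamma|}S:\ \gamma\text{ links}\big\}.
$$
By attaching the track of $\partial\gamma$ under the flow, we can make the boundary as low as we like without raising the maximum. So $c(S)$ depends neither on $\lambda$ nor on the coordinates. It commutes with adding constants and with multiplying by positive numbers. It also has the following properties.

**(P1)** $|c(S)-S(0)|\le L^2/4$. Indeed, large balls in $\{a=0\}$ link, and every linking chain meets $\{b=0\}$.

**(P2)** $c(-S)=-c(S)$. This is the usual duality over a field [17, 19]. By uniform approximation it suffices to treat Morse functions, for which the Morse complexes of $S$ and $-S$ are dual. A class then has no representative below a given level exactly when it pairs nontrivially with a cocycle supported at or above that level.

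**(P3)** Let $\Psi:E'\to E$ be continuous and at bounded distance from a linear map $\Psi_0$. Put $Q'=Q\circ\Psi_0$.

- If $Q'$ is negative definite and $\dim E'=q$, then $c(S)\le\sup S\circ\Psi$.
- If $Q'$ is positive definite and $\dim E'=\dim E-q$, then $c(S)\ge\inf S\circ\Psi$.
- If $Q'$ is nondegenerate of index $q$, and $S\circ\Psi\le S'$ for some $S'\in\mathcal Q(E')$ with quadratic part $Q'$, then $c(S)\le c(S')$.

For the first and third statements, take a large ball in a maximal negative subspace of $Q'$. Its image under $\Psi_0$ links, and the linear homotopy from $\Psi_0$ to $\Psi$ keeps its boundary low. So $\Psi$ sends the nonzero class to the nonzero class. The second statement follows from (P2). In particular, for fixed $Q$, the value $c$ is monotone and $1$-Lipschitz in the uniform norm.

**(P4)** $c(S_1(z_1)+S_2(z_2))=c(S_1)+c(S_2)$. Products of linking chains with very low boundaries give one inequality, and (P2) gives the other.

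**(P5)** For fixed $Q$ and bounded slopes, $c$ is continuous under locally uniform convergence. It is upper semicontinuous because chains are compact, and lower semicontinuous by (P2).

**(P6)** $c(S)=S(z)$ for some $z$ with $0\in\partial S(z)$, where $\partial$ is Clarke's gradient [7]. For smooth $S$ this is the minimax principle. The general case follows by mollifying $\ell$, since the critical points stay bounded.

### 3.2 Discretization in time

Let $u_0$ be Lipschitz on a Euclidean space. Let $K(s,x,p)$ be integrable in $s$, $L_K$-Lipschitz in $x$ and $V$-Lipschitz in $p$. Functions on tori are lifted periodically. Fix $x$, $t>0$ and $n$, and put $\tau=t/n$. For $z=(v^k,p^k)_{k=1}^n$, set $y^k=x-\sum_{j>k}v^j$ and
$$
A_n(z)=u_0(y^0)+\sum_{k=1}^n\Big(p^k\cdot v^k-\int_{(k-1)\tau}^{k\tau}K(s,y^k,p^k)\,ds\Big).\tag{3.1}
$$
This function lies in $\mathcal Q$, with quadratic part $\sum p^k\cdot v^k$. Write $K^k$ for the time average of $K$ over the $k$th step. For $C^1$ data, the critical points of $A_n$ solve the symplectic Euler scheme
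$$
y^k-y^{k-1}=\tau D_pK^k(y^k,p^k),\quad p^{k+1}-p^k=-\tau D_xK^k(y^k,p^k),\quad p^1=Du_0(y^0).\tag{3.2}
$$

**Lemma 3.1.** *The function $A_n$ has slope at most $2\sqrt{RVt}$ for any $R\ge\operatorname{Lip}u_0+tL_K$, in coordinates depending only on $R,V,\tau$. Moreover, $|c(A_{2n})-c(A_n)|\le L_KVt^2/(4n)$.*

*Proof.* The non-quadratic part of $A_n$ changes by at most $\sum_k(R|\Delta v^k|+\tau V|\Delta p^k|)$. Put $\kappa=R/(\tau V)$, $\sqrt\kappa\,v=a+b$ and $p/\sqrt\kappa=a-b$. Then $p\cdot v=|a|^2-|b|^2$. In these coordinates the sum is at most $2\sqrt{R\tau V}\sum_k|\Delta z^k|\le2\sqrt{RVt}\,|\Delta z|$.

In $A_{2n}$, write the midpoint of the $k$th coarse step as $y^k+\eta^k$, and the momenta of its two halves as $p^k$ and $p^k-\zeta^k$. Then $A_{2n}$ lies between the two functions
$$
A_n+\sum_k\Big(\zeta^k\cdot\eta^k\pm\frac\tau2\big(L_K|\eta^k|+V|\zeta^k|\big)\Big).
$$
On the subspace $\zeta=-(L_K/V)\eta$, a summand with the plus sign is at most $\tau^2L_KV/4$. On $\zeta=(L_K/V)\eta$, a summand with the minus sign is at least $-\tau^2L_KV/4$. Now apply (P3) and (P4). ∎

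The *minimax solution* is $\mathcal R_tu_0(x)=\lim c(A_n)$, where $n$ runs through the powers of two, as it will from now on. Thus
$$
|\mathcal R_tu_0(x)-c(A_n)|\le L_KVt^2/(2n).\tag{3.3}
$$

For smooth data this is the classical minimax solution. Indeed, Chaperon's generating function [4, 19, 13] is (3.1) with each integral replaced by $h(k\tau,y^k,p^k)$, where $p\cdot y-h$ solves the equation with datum $p\cdot y$ at time $(k-1)\tau$. Since $\partial_sh=K(s,y,p-D_yh)$ and $|D_yh|\le L_K\tau$, it differs from $A_n$ by at most $L_KVt\tau$.

For (2.2), the two Lipschitz constants are $\sqrt N(L_H+L_F)$ and $\sqrt NV$. So the error (3.3) in $U^N$ is at most $C/n$, uniformly in $N$.

**Lemma 3.2.** *Assume (A1) and (A2).*

*(a) $|U^N(t,\mathbf x)-U^N(t,\mathbf x')|\le(L_G+t(L_H+L_F))\,W_1(\rho_{\mathbf x},\rho_{\mathbf x'})$.*

*(b) Suppose two Hamiltonians satisfy (A1) and $|D_xH|\le L'$, and agree for $|p|\le L_G+t(L'+L_F)+1$. Then they give the same $U^N(t,\cdot)$. The same holds for $\Phi^{\varphi,\alpha}$, with the Lipschitz constants of $\varphi,\alpha$ in place of $L_G,L_F$.*

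*(c) $U^N$ is Lipschitz in $t\in[0,T]$, uniformly in $N$.*

*Proof.* (a) For fixed $z$, moving $x_i$ moves every $y_i^k$ by the same distance. Use (P3) and the symmetry of $U^N$.

(b) Mollify all finite-dimensional data at a scale below $1$, and interpolate linearly between the two Hamiltonians. By (3.2), all critical points have $|p_i^k|\le L_G+t(L'+L_F)$. The set of critical values therefore stays fixed, and it is null by Sard's theorem. By (P5) and (P6), $c$ stays constant. Then remove the mollification.

(c) By (b) we may assume $H$ bounded. Then $A_n/N$ is uniformly Lipschitz in $t$. ∎

### 3.3 The discrete Hopf formula

For $1\le i\le N$, let $S_i\in\mathcal Q(E_i)$, and let $f_i:E_i\to\mathbb R^m$ be Lipschitz with $|f_i|\le D$. Let $\mathcal C\subset\mathbb R^m$ be compact and convex, and let $g:\mathbb R^m\to\mathbb R$. We assume:

- **(B1)** $g(\mu')-g(\mu)\le\max_{\theta\in\mathcal C}\theta\cdot(\mu'-\mu)$ for all $\mu,\mu'$.
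- **(B2)** For $\theta\in\mathcal C$, each $S_i+\theta\cdot f_i$ has slope at most $L$, in coordinates independent of $\theta$.

With $\bar f(z)=\frac1N\sum_if_i(z_i)$, define
$$
\mathcal S(z)=\sum_iS_i(z_i)+Ng(\bar f(z)),
$$
$$
\Lambda(\theta)=\frac1N\sum_ic(S_i+\theta\cdot f_i),\qquad\sigma(\mu,\theta)=g(\mu)-\theta\cdot\mu+\Lambda(\theta).
$$
The function $\Lambda$ is $D$-Lipschitz, so $\sigma\in\mathcal Q(\mathbb R^{2m})$.

**Theorem 3.3 (Shapley–Folkman theorem for minimax values).** *Under (B1) and (B2),*
$$
|c(\mathcal S)-Nc(\sigma)|\le\tfrac54L^2m.
$$
*If $g$ is convex, then $c(\sigma)=\max_{\theta\in\mathcal C}\{\Lambda(\theta)-g^*(\theta)\}$.*

The proof takes three lemmas. The first introduces multipliers. Let $\pi$ be the metric projection onto $\mathcal C$, and put
$$
\mathcal T(\mu,\theta,z)=N\big[g(\mu)-\theta\cdot\mu+\Lambda(\theta)-\Lambda(\pi\theta)\big]+\sum_i\big[S_i(z_i)+\pi\theta\cdot f_i(z_i)\big].\tag{3.4}
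$$
Because of the projection, $\mathcal T$ belongs to $\mathcal Q$.

**Lemma 3.4.** $c(\mathcal T)=c(\mathcal S)$.

*Proof.* Fix $\beta>0$. Write $\nu=\theta-\pi\theta$, and let $\Psi(\theta,z)=(\bar f(z)+\beta\nu,\theta,z)$. This map is at bounded distance from $(\theta,z)\mapsto(\beta\theta,\theta,z)$. The point $\pi\theta$ maximizes $\theta'\cdot\nu$ over $\theta'\in\mathcal C$. So (B1) gives $g(\bar f+\beta\nu)\le g(\bar f)+\beta\,\pi\theta\cdot\nu$, and hence
$$
\mathcal T\circ\Psi\le\mathcal S(z)+N\big(2D|\nu|-\beta|\nu|^2\big).
$$
The last term is $-N\beta|\theta|^2$ plus a Lipschitz function of $\theta$, and it is at most $ND^2/\beta$. By (P3) and (P4), $c(\mathcal T)\le c(\mathcal S)+ND^2/\beta$. Let $\beta\to\infty$.

Replacing $(S_i,g,\mathcal C)$ by $(-S_i,-g,-\mathcal C)$ turns $\mathcal S$ into $-\mathcal S$ and $\mathcal T$ into $-\mathcal T(\mu,-\theta,z)$. The reverse inequality thus follows from (P2). ∎

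The second lemma is the main step. It allows us to take the minimax particle by particle.

**Lemma 3.5.** *Let $S_0\in\mathcal Q(\mathbb R^{2m})$ have index $m$. For $1\le i\le N$, let $\tilde S_i(w,z_i)=|a_i|^2-|b_i|^2+\ell_i(w,z_i)$, where $\ell_i$ is Lipschitz on $\mathbb R^{2m}\times E_i$ and $L$-Lipschitz in $z_i=(a_i,b_i)$. Put $c_i(w)=c(\tilde S_i(w,\cdot))$ and*
$$
\mathcal T(w,z)=S_0(w)+\sum_i\tilde S_i(w,z_i),\qquad\Sigma(w)=S_0(w)+\sum_ic_i(w).
$$
*Then $|c(\mathcal T)-c(\Sigma)|\le\frac54L^2m$.*

*Proof.* By (P2) it suffices to bound $c(\mathcal T)$ from above. We build a linking chain on which, at every point, all but $m$ particles are almost below their own minimax levels.

*Step 1: slabs.* Let $q_i$ be the dimension of $b_i$, and set
$$
B_i=\{|a_i|\le L/2\},\qquad B_i^r=B_i\cap\{|b_i|\ge r\}.
$$
The inclusion $(B_i,B_i^r)\to(E_i,\{b_i\ne0\})$ is an isomorphism in homology. By (P1), on $B_i$,
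$$
\tilde S_i(w,z_i)\le c_i(w)+L^2+L|b_i|-|b_i|^2\le c_i(w)+\tfrac54L^2.\tag{3.5}
$$
Let $B=\prod B_i$, and let $B^r$ be the part of $B$ where some $z_i\in B_i^r$.

Fix $\varepsilon>0$ and a level $\lambda$ that is low for both $\mathcal T$ and $\Sigma$. Choose an $m$-chain $\gamma$ linking for $\Sigma$, with $\Sigma\le c(\Sigma)+\varepsilon$ on $|\gamma|$ and $\Sigma<\lambda-2NL^2$ on $|\partial\gamma|$. Subdivide it so that each $\ell_i(\cdot,z_i)$, and hence each $c_i$, oscillates by at most $\varepsilon$ on each simplex. By (3.5) we can fix $r$ so large that $\mathcal T<\lambda$ on
$$
Y=(|\partial\gamma|\times B)\cup(|\gamma|\times B^r).
$$

*Step 2: one particle.* Let $\mathcal D$ be the chain complex spanned by the simplices of $\gamma$ and all their faces. For each vertex $w$, choose a relative cycle $Z_i(w)$ generating $H_{q_i}(B_i,B_i^r)$ on which $\tilde S_i(w,\cdot)\le c_i(w)+\varepsilon$.

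To obtain it, take an almost optimal linking chain and extend its boundary by the flow until $|b_i|\ge r$. Then retract $a_i$ radially onto the ball of radius $L/2$. At a point that moves, this changes $\tilde S_i$ by at most $-(|a_i|-L/2)^2\le0$.

Extend $Z_i$ by induction on dimension to a chain map $\mathcal D\to C_*(B_i,B_i^r)$ raising degree by $q_i$. This is possible on edges because any two generators are homologous. It is possible on higher simplices because there is no homology above degree $q_i$.

Fix a generating cycle $e_i$. The same induction shows that $Z_i$ is chain homotopic to the map $Z_i^0$ that sends every vertex to $e_i$ and every other simplex to $0$.

*Step 3: the diagonal.* For a $j$-simplex $\Delta$, let $\Delta[k,k']$ be the face spanned by its vertices $k,\dots,k'$. Define
$$
\Theta(\Delta)=\sum_{0\le j_0\le\dots\le j_N=j}\Delta[0,j_0]\times Z_1(\Delta[j_0,j_1])\times\dots\times Z_N(\Delta[j_{N-1},j_N]).
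$$
This is the composition of the iterated Alexander–Whitney diagonal, the map $\mathrm{id}\otimes Z_1\otimes\dots\otimes Z_N$, and the cross product. It is therefore a chain map into $C_*(|\gamma|\times B,|\gamma|\times B^r)$. In particular, the boundary of $\Theta(\gamma)$ lies in $Y$.

Replacing every $Z_i$ by $Z_i^0$ turns $\Theta(\Delta)$ into $\Delta\times e_1\times\dots\times e_N$. The corresponding chain homotopy sends $\Delta$ to a chain in $|\Delta|\times B$. So $\Theta(\gamma)$ is homologous modulo $Y$ to $\gamma\times e_1\times\dots\times e_N$. By the Künneth formula, this product is nonzero relative to the complement of the positive subspace. Hence $\Theta(\gamma)$ links for $\mathcal T$.

*Step 4: counting.* In each term of $\Theta(\gamma)$, at most $m$ of the faces $\Delta[j_{i-1},j_i]$ have positive dimension. For these indices use (3.5). Every other face is a vertex of $\Delta$, so $\tilde S_i(w,z_i)\le c_i(w)+3\varepsilon$ on the support of the term. Thus
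$$
\mathcal T\le c(\Sigma)+\tfrac54L^2m+(3N+1)\varepsilon\quad\text{on }|\Theta(\gamma)|.
$$
Let $\varepsilon\to0$. ∎

**Lemma 3.6.** *If $g$ is convex, then $c(\sigma)=\max_{\mathcal C}(\Lambda-g^*)$.*

*Proof.* Fix $\varepsilon>0$. For $\theta_0\in\mathcal C$ and all $\mu$,
$$
\sigma(\mu,\theta_0-\varepsilon\mu)\ge\Lambda(\theta_0)-g^*(\theta_0)+\varepsilon(|\mu|^2-D|\mu|).
$$
By (P3), $c(\sigma)\ge\Lambda(\theta_0)-g^*(\theta_0)-\varepsilon D^2/4$.

Conversely, for $u\in\mathbb R^m$ let $\mu=\operatorname{prox}_g(u)$ and $\theta_0=u-\mu\in\partial g(\mu)\subset\mathcal C$. The map $u\mapsto(\mu,\theta_0+\varepsilon\mu)$ is continuous and at bounded distance from $u\mapsto(u,\varepsilon u)$. Along it,
$$
\sigma\le\Lambda(\theta_0)-g^*(\theta_0)+\varepsilon(D|\mu|-|\mu|^2).
$$
Apply (P3) and let $\varepsilon\to0$. ∎

*Proof of Theorem 3.3.* Apply Lemma 3.5 to (3.4), with $w=(\mu,\theta)$ and $\tilde S_i=S_i+\pi\theta\cdot f_i$. Then $\Sigma=N\sigma$, and Lemmas 3.4 and 3.6 complete the proof. ∎

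### 3.4 Discretization in space and proof of Theorem 2.1

Take the grid of mesh $1/J$ on $X$. It has $M\le CJ^d$ nodes, with multilinear hat functions $\chi=(\chi_1,\dots,\chi_M)$. We identify probability vectors with measures on the grid. Then $W_1(\rho,\langle\chi,\rho\rangle)\le\sqrt d/J$.

Let $\mathcal C_0\subset\mathbb R^M$ be the set of $1$-Lipschitz grid functions that vanish at a fixed node. For $\theta\in\mathcal C_0$, the interpolant $\theta\cdot\chi$ is $\sqrt d$-Lipschitz. The seminorm $\|\mu\|=\max_{\mathcal C_0}\theta\cdot\mu$ induces $W_1$ on probability vectors. Extend $G$ and $F$ from probability vectors $\nu$ to $\mathbb R^M$ by
$$
\tilde G(\mu)=\min_\nu\{G(\nu)+L_G\|\mu-\nu\|\},\qquad\tilde F(\mu)=\max_\nu\{F(\nu)-L_F\|\mu-\nu\|\}.
$$
With $m=(n+1)M$, put
$$
g(\mu)=\tilde G(\mu^0)-\tau\sum_{k=1}^n\tilde F(\mu^k),\qquad f(z)=(\chi(y^k))_{k=0}^n,\qquad\mathcal C=L_G\mathcal C_0\times(\tau L_F\mathcal C_0)^n.
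$$
Then (B1) holds. Let $A^x$ be the one-particle action (3.1) with $K=H$, $u_0=0$ and endpoint $x$. The finite-dimensional Hopf formula is
$$
U_{n,J}(t,\rho)=c\Big((\mu,\theta)\mapsto g(\mu)-\theta\cdot\mu+\int_Xc(A^x+\theta\cdot f)\,d\rho(x)\Big).\tag{3.6}
$$
It is continuous in $\rho$ by (P5).

*Proof of (a).* The function $A^x+\theta\cdot f$ is the one-particle action for the pair
$$
\varphi=\theta^0\cdot\chi,\qquad\alpha_s=-\theta^k\cdot\chi/\tau\quad\text{for }(k-1)\tau<s\le k\tau.\tag{3.7}
$$
By Lemma 3.1, (B2) holds with $L^2=4Vt(\sqrt d(L_G+tL_F)+tL_H)$, which does not depend on $n$, $J$ or $N$.

The action of (2.2) is
$$
\sum_iA^{x_i}(z_i)+N\Big[G(\rho_{\mathbf y^0})-\tau\sum_{k=1}^nF(\rho_{\mathbf y^k})\Big].\tag{3.8}
$$
It differs from $\sum_iA^{x_i}+Ng(\bar f)$ by at most $CN/J$. Theorem 3.3 and (3.3) give
$$
|U^N(t,\mathbf x)-U_{n,J}(t,\rho_{\mathbf x})|\le C\Big(\frac1n+\frac1J+\frac{nJ^d}N\Big).\tag{3.9}
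$$
Apply this to two pairs $(n,J)$, and let $N\to\infty$ with $\rho_{\mathbf x}\to\rho$. It follows that $U_{n,J}$ converges uniformly to a function $U$, with error $C(1/n+1/J)$. Taking $n$ and $J$ comparable to $N^{1/(d+2)}$ in (3.9) gives the rate. The Lipschitz, monotonicity and stability properties pass to the limit from Lemma 3.2 and (P3).

*Proof of (b).* Let $(\varphi,\alpha)$ be admissible. We have $G\ge\langle\varphi,\cdot\rangle-G^*(\varphi)$ and $F\le\langle\alpha_s,\cdot\rangle+F_*(\alpha_s)$. Insert these bounds in (3.8) and use (P3) and (P4). This gives
$$
U^N(t,\mathbf x)\ge\langle\Phi^{\varphi,\alpha}(t),\rho_{\mathbf x}\rangle-\int_0^tF_*(\alpha_s)\,ds-G^*(\varphi).
$$
Letting $N\to\infty$, we see that $U$ is at least the supremum in (1.2).

Conversely, $g$ is convex. The proof of Lemma 3.6 uses only that $\Lambda$ is Lipschitz, so for some $\theta\in\mathcal C$,
$$
U_{n,J}(t,\rho)=\int c(A^x+\theta\cdot f)\,d\rho(x)-g^*(\theta).
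$$
Define $(\varphi,\alpha)$ by (3.7). By (3.3), the integral is at most $\langle\Phi^{\varphi,\alpha}(t),\rho\rangle+C/n$. Testing $g^*$ on vectors $\mu^k=\langle\chi,\rho^k\rangle$, with arbitrary $\rho^k\in\mathcal P(X)$, gives
$$
g^*(\theta)\ge G^*(\varphi)+\int_0^tF_*(\alpha_s)\,ds-C/J.
$$
Let $n,J\to\infty$. These pairs obey the stated Lipschitz bounds. If $F=0$, then $F_*(\alpha_s)=-\min\alpha_s$, and monotonicity shows that $\alpha=0$ is at least as good as any other choice.

*Proof of (c).* Apply Theorem 3.3 with $f(z)=\psi(y^0)$ and with $\mathcal C$ the ball of radius $\operatorname{Lip}g$. By Lemma 3.1 we may take $L^2=4Vt(\operatorname{Lip}g\operatorname{Lip}\psi+tL_H)$. The error in (3.3) is uniform in $\theta$, so we may let $n\to\infty$. This proves the stated estimate with the right side of (2.5) in place of $U$. That side is continuous in $\rho$ by (P5), so letting $N\to\infty$ identifies it with $U$. ∎

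### 3.5 Proof of Theorem 2.2

We need a known envelope property of minimax values (compare [19]).

**Lemma 3.7.** *Let $S\in\mathcal Q(E)$, let $f:E\to\mathbb R^m$ be bounded and Lipschitz, and let both be $C^1$. Let $\mathcal Z_\theta$ be the set of critical points of $S_\theta=S+\theta\cdot f$ at the level $c(S_\theta)$. Then $\partial_\theta\,c(S_\theta)\subset\operatorname{conv}f(\mathcal Z_\theta)$.*

*Proof.* Since $|\nabla S_\theta|\to\infty$ at infinity, $\mathcal Z_\theta$ is compact. Fix $e\in\mathbb R^m$ and $\beta>\max_{\mathcal Z_\theta}e\cdot f$. For small $\eta>0$, the gradient is bounded away from zero near
$$
\Omega=\{|S_\theta-c(S_\theta)|\le\eta,\ e\cdot f\ge\beta-\eta\}.
$$
So there is a bounded, locally Lipschitz vector field along which, for all $\theta'$ near $\theta$, the function $S_{\theta'}$ is nonincreasing and decreases at rate at least one on $\Omega$.

For small $s>0$, take a linking chain with very low boundary on which $S_{\theta'}\le c(S_{\theta'})+s^2$. Let it flow for time $s\sup|e\cdot f-\beta|$. If a trajectory ends at a point with $e\cdot f>\beta$, then either it lies entirely in $\Omega$, or it ends below the level $c(S_{\theta'})-\eta/2$. Hence $S_{\theta'+se}\le c(S_{\theta'})+s^2+s\beta$ on the whole new chain. So Clarke's derivative in the direction $e$ is at most $\beta$. ∎

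*Step 1: smooth approximation.* Let $\omega_j$ be the Fejér kernels and $\rho_*$ the uniform measure on $X$. Put
$$
G_j(\rho)=G\big((1-\tfrac1j)\,\omega_j*\rho+\tfrac1j\rho_*\big),
$$
and define $F_j$ in the same way. By (A3), these functionals, their first variations and the $x$-gradients of the latter converge uniformly to those of $G$ and $F$.

The argument of $G$ is a strictly positive density that depends affinely on finitely many Fourier coefficients $\langle\psi_j,\rho\rangle$. After a cutoff, $G_j$ and $F_j$ are therefore $C^1$ Lipschitz functions of these coefficients. Take $n=2^j$ and $f(z)=(\psi_j(y^k))_{k=0}^n$. Form $g$ from these two functions as in Section 3.4.

Choose empirical measures $\rho^j\to\rho$. Let $\sigma_j$ be the function of $(\mu,\theta)$ in (3.6), formed with these $g$, $f$ and $\rho^j$. Repeat each atom of $\rho^j$ equally often, apply Theorem 3.3 with a large ball $\mathcal C$, and let $N\to\infty$. We get
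$$
|c(\sigma_j)-U(t,\rho^j)|\le C/n+\|G_j-G\|_\infty+t\|F_j-F\|_\infty.
$$
Thus $c(\sigma_j)\to U(t,\rho)$.

*Step 2: discrete equilibria.* By (P6), $c(\sigma_j)=\sigma_j(\mu,\theta)$ at a point where $\theta=\nabla g(\mu)$ and $\mu\in\partial\Lambda(\theta)$. Lemma 3.7 and the sum rule for Clarke gradients give a finitely supported law $P_j$ of pairs $(x,z)$ with three properties:

- the law of $x$ is $\rho^j$;
- $\int f\,dP_j=\mu$;
- each $z$ is a critical point of $A^x+\theta\cdot f$ at its minimax level.

Let $\rho^{j,k}$ be the law of $y^k$. Since $\theta=\nabla g(\mu)$, the function $A^x+\theta\cdot f$ is, up to a constant, the one-particle action for $\varphi_j=\delta G_j(\rho^{j,0})$ and $\alpha_j^k=\delta F_j(\rho^{j,k})$. Also $\Lambda(\theta)=\int A^x\,dP_j+\theta\cdot\mu$, so
$$
c(\sigma_j)=G_j(\rho^{j,0})-\tau\sum_{k=1}^nF_j(\rho^{j,k})+\int A^x(z)\,dP_j.\tag{3.10}
$$

*Step 3: the limit.* By (3.2), the piecewise linear interpolants of these paths are uniformly bounded and uniformly Lipschitz. A subsequence of $P_j$ therefore converges to a law $P$ with $\rho_t=\rho$. The functions $\varphi_j,\alpha_j$ and their gradients converge uniformly to those of $\varphi=\delta G(\rho_0)$ and $\alpha_s=\delta F(\rho_s)$.

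Every curve in the support of $P$ is a uniform limit of curves in the supports of the $P_j$. By (3.2) it solves (2.3), and the velocities of the $y$-components converge uniformly, so the actions converge. By (3.3) and (P3), the one-particle minimax values converge uniformly to $\Phi^{\varphi,\alpha}(t)$. This proves (2.4), and (3.10) gives $\mathcal A(P)=U(t,\rho)$.

Finally, (2.4) shows that every equilibrium satisfies
$$
\mathcal A(P)=\langle\Phi^{\varphi,\alpha}(t),\rho\rangle-\int_0^t\big(F(\rho_s)-\langle\alpha_s,\rho_s\rangle\big)ds-\big(\langle\varphi,\rho_0\rangle-G(\rho_0)\big).
$$
For convex $G$ and concave $F$, this is the functional in (1.2). The remaining claims follow from Theorem 2.1(b). ∎

## 4 Algorithm

In finite dimensions, Wei [19] proved that restarting the minimax solution over short steps yields the viscosity solution. Theorem 2.1 allows the same procedure in density space, because it needs no convexity and preserves Lipschitz continuity.

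**Algorithm 1.** Fix $l\ge1$ and put $\tau=t/l$ and $U_0=G$. For $j=1,\dots,l$, let $U_j$ be the minimax solution of HJD at time $\tau$ with initial cost $U_{j-1}$. Output $U_l$.

**Proposition 4.1.** *Assume (A1) and (A2), and let $u^N$ be the viscosity solution of (2.2). As $N\to\infty$ and $\rho_{\mathbf x}\to\rho$, the values $u^N(t,\mathbf x)/N$ converge to a limit $\bar U(t,\rho)$. The output of Algorithm 1 satisfies $\|U_l-\bar U(t,\cdot)\|_\infty\le C/\sqrt l$, with $C$ independent of $l$.*

By the viscosity solution of HJD we mean $\bar U$; see [10] for the intrinsic characterization of such limits. The proof is the argument of [8, 14], with constants checked to be independent of $N$.

*Proof.* Rescale (2.2) by $w(s,\xi)=u^N(s,\sqrt N\xi)/N$, and call the new Hamiltonian $K$. The Lipschitz constants of $K$ and of $w_0=w(0,\cdot)$ are bounded independently of $N$, and so is $\sup|K(\cdot,0)|$. By the comparison principle, so is the Lipschitz constant of $w$. Put $w_j=(\mathcal R_\tau)^jw_0$. By (P1), Lemma 3.1 and (3.3), $|w_1-w_0|\le C\tau$. Hence $|w_j-w_0|\le Cj\tau$.

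Let $\varepsilon=\sqrt\tau$ and $\beta=C_1\varepsilon$. Over $0\le s\le t$, $0\le j\le l$ and all $\xi,\eta$, maximize
$$
w(s,\xi)-w_j(\eta)-\frac{|\xi-\eta|^2+|s-j\tau|^2}{2\varepsilon}-\beta s.
$$
A maximum exists by periodicity, and at that point $|\xi-\eta|\le C\varepsilon$. Put $\bar p=(\xi-\eta)/\varepsilon$ and $r=(s-j\tau)/\varepsilon$.

Suppose that $s>0$ and $j>0$. The subsolution inequality gives $\beta+r+K(\xi,\bar p)\le0$. Maximality gives, for every $v$,
$$
w_{j-1}(\eta-v)\ge w_j(\eta)-\bar p\cdot v-\tau r-\frac{|v|^2+\tau^2}{2\varepsilon}.
$$
Evaluate the one-step action $w_{j-1}(\eta-v)+p\cdot v-\tau K(\eta,p)$ on the subspace $p=\bar p+v/\varepsilon$. By (P3) and (3.3),
$$
w_j(\eta)\ge w_j(\eta)-\tau\big(r+K(\eta,\bar p)\big)-C\tau^2/\varepsilon.
$$
Together these inequalities imply $\beta\le C\varepsilon$, which is false for large $C_1$.

So $s=0$ or $j=0$. Since $|s-j\tau|\le C\varepsilon$, the maximum is then at most $C\varepsilon$. Hence $w(t,\cdot)-w_l\le C\sqrt\tau$. The opposite bound follows by symmetry from (P2).

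For fixed $l$, Theorem 2.1(a), induction on $j$ and the nonexpansiveness of $\mathcal R_\tau$ give $w_l(\mathbf x/\sqrt N)-U_l(\rho_{\mathbf x})\to0$ uniformly. So every limit point of $u^N(t,\mathbf x)/N$ lies within $C/\sqrt l$ of $U_l(\rho)$. Since $l$ is arbitrary, both claims follow. ∎

## 5 Examples

**Example 5.1 (the order $1/N$ is sharp).** Let $d=1$, $H=|p|$, $F=0$, $t\ge\frac12$ and
$$
G(\rho)=|\langle\cos2\pi x,\rho\rangle|+\langle1-|\cos2\pi x|,\rho\rangle.
$$
Then $U^N=\min_{\mathbf y}G(\rho_{\mathbf y})$. To check this, apply (P3) to (3.8) on $p=\varepsilon v$ and on $v=v_0-\varepsilon p$, where $v_0$ describes paths of speed at most one from a minimizer to $\mathbf x$. The minimum is $0$ for even $N$ and $1/N$ for odd $N$. So the order in $N$ in Theorem 2.1(c) cannot be improved.

**Example 5.2 (the saddle Hamiltonian of [6]).** Let $H=\frac12(p_1^2-p_2^2)$, $F=0$ and $G(\rho)=g(\langle\psi_1(x_1)+\psi_2(x_2),\rho\rangle)$, with $g,\psi_1,\psi_2$ Lipschitz and $g$ convex. For $\frac12p^2$, the minimax solution is given by the Hopf–Lax operator $I_t\varphi(x)=\min_y\{\varphi(y)+|x-y|^2/(2t)\}$ (Joukovskaia's theorem; see [13]). By (P2), (P4), (2.5) and Lemma 3.6,
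$$
U(t,\rho)=\max_{\theta\in\mathbb R}\Big\{\int\big[I_t(\theta\psi_1)(x_1)-I_t(-\theta\psi_2)(x_2)\big]\,d\rho-g^*(\theta)\Big\}.
$$
A maximization in one variable thus gives the normalized minimax solution of an equation in dimension $2N$, up to $O(t/N)$.

The cost $G$ used in [6] is convex but infinite on empirical measures. Its Lipschitz regularizations $G_L=\inf_\nu\{G(\nu)+LW_1(\cdot,\nu)\}$ satisfy $G_L^*\ge G^*$, with equality on $L$-Lipschitz functions. By Theorem 2.1(b), their minimax solutions increase to $\sup_\varphi\{\langle\Phi^{\varphi,0}(t),\rho\rangle-G^*(\varphi)\}$ as $L\to\infty$.

**Example 5.3 (a non-potential game).** Let $X$ consist of two tori, with $H=\frac12|p|^2$ on the first and $H=-\frac12|p|^2$ on the second. Let $F,G$ satisfy (A2) and (A3). Condition (2.4) then says that the agents of the two populations minimize
$$
\int_0^t\tfrac12|\dot y|^2ds\pm\Big(\delta G(\rho_0)(y(0))-\int_0^t\delta F(\rho_s)(y(s))\,ds\Big),
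$$
with opposite signs, as in pursuit and evasion. Such a game is in general neither potential nor monotone. Theorems 2.1 and 2.2 provide Nash equilibria whose actions depend in a Lipschitz way on $(t,\rho)$ and on the costs.

## 6 Discussions

For minimax solutions with Lipschitz data, the Hopf formula in density space needs no convexity of the Hamiltonian. Convexity of $G$ and $-F$ serves only to turn the outer minimax into a supremum. The role played by convex duality in [6] is taken over by Lemma 3.5.

Several questions remain. We do not know whether the exponent $1/(d+2)$ is optimal. We have shown that $U$ selects characteristics, but we claim no pointwise form of (1.1). The maximization in (1.2) need not be concave, and we give no complexity bound for it or for Algorithm 1. Finally, we have not treated particle systems with noise.
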